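# Recovering a probability measure locally from its spatial rank: the role of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spatial rank of a probability measure $P$ over $\mathbb R^n$, $n\ge2$, can be defined with respect to any norm $N$. For the Euclidean norm and $n$ odd, Konen showed that the rank on an open set determines $P$ on that set. We ask which norms have this property. Assuming neither smoothness nor strict convexity, we prove that it holds if and only if $N$ is a fundamental solution of a homogeneous differential operator of order $n+1$ with constant coefficients. No norm has the property in even dimensions. In odd dimensions, the smooth norms that have it are parametrized by the positive forms of degree $n+1$, and the only $\ell_s$ norms that have it are the Euclidean norm and the maximum norm of $\mathbb R^3$. When the property fails, two laws can share all their quantiles up to any given order $\beta<1$ and give different probabilities to the corresponding depth region. Finally, we show that some asymmetric gauges allow local recovery in every dimension.

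**MSC2020 subject classifications:** Primary 62H05, 62E10; secondary 35E05, 52A21.

**Keywords and phrases:** Spatial ranks, Spatial quantiles, Locality, Fundamental solutions, Plane waves, Polyhedral norms.

## 1. Introduction

The distribution function of a law over $\mathbb R$ is a local object: its restriction to an open interval determines the law on that interval. In particular, central quantiles determine the central part of a distribution, whatever its tails may be.

A popular multivariate substitute for the distribution function is the spatial rank [2, 12]. Given a norm $N$ over $\mathbb R^n$ and a random vector $Z$ with law $P$, it is the gradient $R_P$ of the convex function
$$g_P(x)=\mathbb E[N(x-Z)-N(-Z)].$$
Spatial quantiles are obtained by inverting $R_P$. The Euclidean norm is the usual choice, but medians and quantiles based on other norms have long been studied; see [10, 2, 1], and [14, 3] for polyhedral distances.

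For the Euclidean norm, $R_P$ characterizes $P$ [12], and so does $|R_P|$ [6]. Konen [13] obtained the inversion formula
$$P=\gamma_n(-\Delta)^{\frac{n-1}{2}}\nabla\cdot R_P,\tag{1}$$
with an explicit constant $\gamma_n>0$. He deduced that, when $n$ is odd, two measures whose ranks agree on an open set agree on that set ([13], Proposition 8.1). When $n$ is even, the operator in (1) is non-local and this argument is unavailable.

For other norms, the earlier work known to us concerns global uniqueness. Gorin and Koldobskii [7] studied when the potential $N^s*P$ determines $P$, notably for the maximum norm. The main tool there is the Fourier transform of powers of norms; see also [11].

In this paper we ask for which norms Konen's local uniqueness holds. One sufficient condition is easy to guess. If $p(\partial)N=\delta$ for some polynomial $p$, then $P=p(\partial)g_P$, which is a local formula. Our main result is that there is no other way for a norm to be local. This is reminiscent of Peetre's theorem [17] that local operators are differential. That theorem does not apply here, because convolution with a general norm need not have an inverse acting on test functions. Instead, we construct perturbations of $P$ that leave the rank unchanged on a ball, and show that differential equations satisfied by $N$ are the only obstruction to their existence.

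The construction superposes plane waves, as in the classical theory of fundamental solutions [9]. In even dimensions, it is related to the non-uniqueness in the interior problem of tomography [16]. There we also borrow from [4] the idea of prescribing a Taylor expansion and rescaling.

Section 2 states the results and Section 3 fixes notation. Plane waves are introduced in Section 4, and the characterization is proved in Section 5. Section 6 treats smooth, polyhedral and $\ell_s$ norms. Section 7 gives a consequence for depth regions, and Section 8 deals with asymmetric gauges.

## 2. Main results

Throughout, $n\ge2$. A *gauge* is a convex function $N:\mathbb R^n\to\mathbb R$ that is positive away from the origin and satisfies $N(tx)=tN(x)$ for $t\ge0$. A norm is an even gauge. We call a gauge *smooth* if it is $\mathscr C^\infty$ away from the origin.

**Definition 2.1.** *The spatial rank of a Borel probability measure $P$ with respect to a gauge $N$ is*
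$$R_P(x)=\int_{\mathbb R^n}\nabla N(x-z)\,dP(z).$$
*We say that $N$ is* local *if, for all Borel probability measures $P,Q$ and every open set $\Omega$, the equality $R_P=R_Q$ almost everywhere on $\Omega$ implies that $P$ and $Q$ coincide over $\Omega$.*

Since $N$ is Lipschitz, Fubini's theorem shows that $R_P$ is defined Lebesgue-almost everywhere and is the weak gradient of $g_P$. If $P$ has a density, then $g_P$ is convex and everywhere differentiable, so $R_P$ is continuous.

**Theorem 2.2 (Local norms).** *For any norm $N$ over $\mathbb R^n$, the following are equivalent:*

1. *$N$ is local;*
2. *whenever $P$ and $Q$ have smooth positive densities $f_P,f_Q$ and $R_P=R_Q$ on the Euclidean unit ball, we have $f_P(0)=f_Q(0)$;*
3. *there is a real homogeneous polynomial $p$ of degree $n+1$ such that $p(\partial)N=\delta$ in the sense of distributions.*

*In this case $n$ is odd, $p$ is unique, and every Borel probability measure $P$ satisfies*
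$$P=\frac1{n+1}\sum_{j=1}^n\frac{\partial p}{\partial\xi_j}(\partial)\,(R_P)_j .\tag{2}$$

For the Euclidean norm, (2) is (1). We deduce Theorem 2.2 from a description of the local information carried by the rank of an arbitrary norm.

**Definition 2.3.** *Let $I_N$ be the ideal of real polynomials $q$ such that $q(\partial)\delta=p(\partial)N$ for some real polynomial $p$. A real Schwartz function $\mu$ is* invisible *on $\Omega$ if $\int\mu=0$ and $N*\mu=0$ on $\Omega$.*

An invisible function yields two laws with the same rank on $\Omega$. Indeed, letting $H=(\mu^2+e^{-|x|^2})^{1/2}$, we may take the smooth positive densities
$$f_P=\frac{H+\mu}{\int H},\qquad f_Q=\frac{H}{\int H}.\tag{3}$$

**Theorem 2.4 (Local information).** *Let $N$ be a norm over $\mathbb R^n$ and let $\Omega$ be a non-empty open set.*

1. *If $R_P=R_Q$ almost everywhere on $\Omega$, then $q(\partial)(P-Q)=0$ on $\Omega$ for every $q\in I_N$.*
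2. *Let $n$ be odd and $\Omega$ be bounded. A real polynomial $h$ coincides on $\Omega$ with a function invisible on $\Omega$ if and only if $q(\partial)h=0$ for every $q\in I_N$.*
3. *Let $n$ be even and $\Omega$ be bounded. Then $I_N=\{0\}$. Every real continuous function on $\overline\Omega$ is the uniform limit on $\overline\Omega$ of functions that are invisible on $\Omega$ for all norms simultaneously.*

Thus Proposition 8.1 of [13] cannot be extended to any even dimension, even if the ranks of all norms are observed on $\Omega$. In odd dimensions, the criterion can be made explicit for the usual classes of norms.

**Theorem 2.5 (Odd dimensions).** *Let $n\ge3$ be odd.*

1. *The smooth local norms are exactly the functions*
$$N_w(x)=\int_{S^{n-1}}\frac{|(x,\theta)|}{w(\theta)}\,d\theta,$$
*where $w$ is a homogeneous polynomial of degree $n+1$ that is positive on $S^{n-1}$. The map $w\mapsto N_w$ is injective.*
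2. *A norm whose unit ball is a polytope is local if and only if*
$$\partial_{v_0}\partial_{v_1}\cdots\partial_{v_n}N=c\,\delta$$
*for some $c\ne0$ and some vertices $v_0,\dots,v_n$, any $n$ of which are linearly independent. In this case, if $P$ has a density, then for all $x\in\mathbb R^n$ and $h_1,\dots,h_n>0$,*
$$P\Big[x+\sum_{j=1}^n[0,h_j]v_j\Big]=\frac{|\det(v_1,\dots,v_n)|}{c}\sum_{\epsilon\in\{0,1\}^n}(-1)^{n-|\epsilon|}\Big(R_P\big(x+\textstyle\sum_j\epsilon_jh_jv_j\big),v_0\Big).\tag{4}$$
3. *For $s\in[1,\infty]$, the $\ell_s$ norm is local if and only if $s=2$, or $s=\infty$ and $n=3$.*

The smooth local norms therefore form a family with $\binom{2n}{n+1}$ parameters. For the maximum norm of $\mathbb R^3$, the inversion formula is
$$16\,P=\big(\partial_1^4+\partial_2^4+\partial_3^4-2\partial_1^2\partial_2^2-2\partial_1^2\partial_3^2-2\partial_2^2\partial_3^2\big)g_P.\tag{5}$$
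In that case, (4) gives the probability of a parallelepiped with edges along three diagonals of the cube from eight values of the rank. It is an exact analog of $P[(a,b]]=F(b)-F(a)$.

**Corollary 2.6 (Depth regions).** *Let $N$ be a norm that is not local, and let $\beta\in(0,1)$. There exist $P$ and $Q$ with smooth positive densities that have the same spatial quantiles of every order $\alpha\le\beta$, while $f_P>f_Q$ throughout their common depth region of order $\beta$.*

The obstruction in even dimensions can be removed, but only by giving up both symmetry and smoothness.

**Theorem 2.7 (Gauges).**

1. *In every dimension, the gauge $N(x)=(n+1)\max(0,x_1,\dots,x_n)-\sum_ix_i$ is local.*
2. *If $n$ is even, no smooth gauge is local.*

We do not claim that the equivalence in Theorem 2.2 extends to all gauges.

## 3. Notations

- $(\cdot,\cdot)$ and $|\cdot|$ are the Euclidean inner product and norm. For a multi-index, $|\alpha|$ is the sum of its entries.
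- $B_r$ is the open Euclidean ball of radius $r$ centered at the origin, and $d\theta$ is the surface measure of $S^{n-1}$.
- $\delta$ is the Dirac mass at the origin and $\partial_v=\sum_jv_j\partial_j$.
- $\mathscr S$ is the Schwartz class, and $\widehat u(\xi)=\int u(x)e^{-i(x,\xi)}dx$.
- $\mathcal P_k$ is the space of real homogeneous polynomials of degree $k$ over $\mathbb R^n$.
- A function or distribution $a$ *has parity $k$* if $a(-\,\cdot)=(-1)^ka$.

The pairing $(q,h)\mapsto q(\partial)h$ is an inner product on $\mathcal P_k$. For a real $a\in\mathscr C^\infty(S^{n-1})$, we define $T_ka\in\mathcal P_k$ by
$$T_ka(x)=\int_{S^{n-1}}a(\theta)(x,\theta)^k\,d\theta .$$
For every $q\in\mathcal P_k$, we have
$$q(\partial)T_ka=k!\int_{S^{n-1}}q\,a\,d\theta.\tag{6}$$
Taking $a=q$ shows that $T_k$ is injective on $\mathcal P_k$. Hence it maps $\mathcal P_k$ onto itself.

## 4. Brief review of homogeneous distributions and plane waves

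Our reference for homogeneous distributions is [8], Sections 3.2 and 7.1.

The Fourier transform of a gauge $N$ is a tempered distribution that is homogeneous of degree $-n-1$. In polar coordinates away from the origin, it has the form $r^{-n-1}m(\theta)$ for a distribution $m$ on $S^{n-1}$. This means that
$$\langle\widehat N,\Psi\rangle=\Big\langle m,\ \theta\mapsto\int_0^\infty\Psi(r\theta)\,r^{-2}\,dr\Big\rangle\tag{7}$$
for $\Psi\in\mathscr C_c^\infty(\mathbb R^n\setminus\{0\})$. By truncation, (7) extends to every $\Psi\in\mathscr S(\mathbb R^n)$ that vanishes to infinite order at the origin.

Since $N$ is real, $m(-\,\cdot)=\overline m$. If $N$ is a norm, then $m$ is real and even. If $N$ is smooth, then so is $m$ ([8], Theorem 7.1.18). In general, $m$ is only a distribution.

We will use the following function, whose construction is recalled in Appendix A.

**Lemma 4.1.** *There is a real $G\in\mathscr S(\mathbb R)$, vanishing on $(-\infty,1]$, such that $\int G=1$ and $\int t^jG(t)\,dt=0$ for every integer $j\ge1$.*

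The next lemma computes the convolution of an arbitrary norm with a superposition of plane waves.

**Lemma 4.2.** *Let $N$ be a norm. Let $a\in\mathscr C^\infty(S^{n-1})$ and $F\in\mathscr S(\mathbb R)$ be real and have the same parity, and assume that all moments of $F$ vanish. Define $f$ by $\widehat f(r)=|r|^{n+1}\widehat F(r)$, and let*
$$\mu(x)=\int_{S^{n-1}}a(\theta)f\big((x,\theta)\big)\,d\theta .$$
*Then $\mu$ is a real Schwartz function, $\int\mu=0$, and*
$$(N*\mu)(x)=\big\langle m,\ \theta\mapsto a(\theta)F\big((x,\theta)\big)\big\rangle\qquad\text{for all }x\in\mathbb R^n.$$

**Proof of Lemma 4.2.** The function $\widehat F$ vanishes to infinite order at $0$. Hence $f$ is a real Schwartz function with the parity of $F$. For the same reason,
$$\Psi(r\theta):=\pi^{-1}a(\theta)\,r^2\widehat F(r),\qquad r\ge0,$$
defines a Schwartz function over $\mathbb R^n$ that vanishes to infinite order at the origin.

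We have $a(-\theta)\widehat f(-r)=a(\theta)\widehat f(r)$, so Fourier inversion gives
$$\mu(x)=\frac1\pi\int_{S^{n-1}}\int_0^\infty a(\theta)\widehat f(r)e^{ir(x,\theta)}\,dr\,d\theta=\int_{\mathbb R^n}\Psi(\xi)e^{i(x,\xi)}\,d\xi.$$
Thus $\mu\in\mathscr S(\mathbb R^n)$ and $\int\mu=(2\pi)^n\Psi(0)=0$.

The map $y\mapsto\mu(x-y)$ is the Fourier transform of $\Psi e^{i(x,\cdot)}$. By (7),
$$(N*\mu)(x)=\Big\langle m,\ \theta\mapsto\frac{a(\theta)}\pi\int_0^\infty\widehat F(r)e^{ir(x,\theta)}\,dr\Big\rangle .$$
Since $m$ is even, the test function may be replaced by its even part. As $a(-\theta)\widehat F(r)=a(\theta)\widehat F(-r)$, this even part is $a(\theta)F((x,\theta))$. ■

## 5. Recovering a probability measure locally

We start with the algebraic properties of $I_N$.

**Lemma 5.1.** *Let $N$ be a gauge and let $q\in I_N$. The homogeneous component $q_k$ of degree $k$ of $q$ satisfies $q_k(\partial)\delta=p(\partial)N$ for a unique $p\in\mathcal P_{k+n+1}$. If $N$ is a norm and $n$ is even, then $I_N=\{0\}$.*

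**Proof of Lemma 5.1.** For $p\in\mathcal P_j$, the distribution $p(\partial)N$ is homogeneous of degree $1-j$, while $q_k(\partial)\delta$ is homogeneous of degree $-n-k$. Non-zero homogeneous distributions of distinct degrees are linearly independent. This gives existence.

For uniqueness we use the convention $p=0$ when $q_k=0$. If $q_k\ne0$ and both $p$ and $p'$ work, then
$$p'(\partial)q_k(\partial)\delta=p'(\partial)p(\partial)N=p(\partial)q_k(\partial)\delta,$$
so $p=p'$.

If $N$ is even, then $p(\partial)N$ has parity $k+n+1$, whereas $q_k(\partial)\delta$ has parity $k$. When $n$ is even, this forces $q_k=0$. ■

We also note a scaling property. If $\mu$ is invisible on $B_1$, then
$$\mu_\lambda(x):=\lambda^k\mu(x/\lambda)\tag{8}$$
is invisible on $B_\lambda$, by homogeneity of $N$.

**Proof of Theorem 2.4.** 1. This part is valid for every gauge. Let $q(\partial)\delta=p(\partial)N$. By Lemma 5.1, we may assume that $p$ has no constant term, and write $p=\sum_j\xi_jp_j$. For $\varphi\in\mathscr C_c^\infty(\mathbb R^n)$ and $z\in\mathbb R^n$, we then have
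$$\big(q(-\partial)\varphi\big)(z)=\sum_j\int\partial_jN(x-z)\,\big(p_j(-\partial)\varphi\big)(x)\,dx .$$
Since $\nabla N$ is bounded, we may integrate with respect to $P$ and use Fubini's theorem. This gives
$$q(\partial)P=\sum_jp_j(\partial)(R_P)_j,\tag{9}$$
and the claim follows.

2. If $\mu$ is invisible on $\Omega$ and $q(\partial)\delta=p(\partial)N$, then $q(\partial)\mu=p(\partial)(N*\mu)=0$ on $\Omega$. This proves necessity.

For sufficiency, fix $k\ge0$. Let $V$ be the space of real smooth functions of parity $k$ on $S^{n-1}$, and let
$$V_0=\{a\in V:\ \langle m,pa\rangle=0\text{ for all }p\in\mathcal P_{k+n+1}\}.$$
We proceed in two steps.

(A) *Every element of $T_k(V_0)$ coincides on $\Omega$ with an invisible function.* Let $\chi(t)=\int_{|t|}^\infty G$. This is an even Schwartz function, equal to $1$ on $[-1,1]$, and
$$\int_0^\infty t^j\chi(t)\,dt=\frac1{j+1}\int t^{j+1}G(t)\,dt=0\qquad\text{for all }j\ge0.$$
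Hence $F(t)=t^{k+n+1}\chi(t)$ has vanishing moments. It has parity $k$ because $n+1$ is even.

Apply Lemma 4.2 to $F$ and $a\in V_0$. Here $f=(-1)^{(n+1)/2}F^{(n+1)}$, so $f(t)=c\,t^k$ on $[-1,1]$ with $c\ne0$. For $x\in B_1$, we obtain
$$\mu(x)=c\,T_ka(x),\qquad (N*\mu)(x)=\big\langle m,(x,\cdot)^{k+n+1}a\big\rangle=0 .$$
Now rescale by (8), with $\lambda$ so large that $\Omega\subset B_\lambda$. This proves (A).

(B) *The orthogonal complement of $T_k(V_0)$ in $\mathcal P_k$ is contained in $I_N$.* Let $q$ belong to this complement. By (6), the functional $a\mapsto\int qa$ vanishes on $V_0$. The space $V_0$ is the common kernel of a finite-dimensional space of functionals on $V$, so this functional belongs to that space. In other words, there is $p\in\mathcal P_{k+n+1}$ such that
$$\int_{S^{n-1}}qa\,d\theta=\langle m,pa\rangle\qquad\text{for all }a\in V.$$
Both $q$ and $pm$ have parity $k$, so $q=pm$ as distributions on $S^{n-1}$. By homogeneity, $p\widehat N=q$ on $\mathbb R^n\setminus\{0\}$.

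The distribution $p\widehat N-q$ is therefore a finite combination of derivatives of $\delta$. These are homogeneous of degrees at most $-n$, whereas $p\widehat N-q$ is homogeneous of degree $k\ge0$. Hence $p\widehat N=q$ on $\mathbb R^n$, that is,
$$p(\partial)N=(-1)^{(n+1)/2}q(\partial)\delta .$$
This proves (B).

Now let $h$ be annihilated by $I_N$, and let $h_k$ be its homogeneous components. For $q\in I_N\cap\mathcal P_k$, we have $q(\partial)h_k=(q(\partial)h)(0)=0$. By (B), $h_k\in T_k(V_0)$. Applying (A) and summing over $k$ gives the conclusion.

3. Lemma 5.1 gives $I_N=\{0\}$. By the Weierstrass approximation theorem and linearity, it is enough to approximate a polynomial $h=T_ka$ with $a\in\mathcal P_k$. Let
$$F(t)=t^{n+k+2}G(|t|).\tag{10}$$
This Schwartz function has parity $k$, has vanishing moments, and is zero on $[-1,1]$. The function $\mu$ of Lemma 4.2 does not depend on $N$, and by that lemma it is invisible on $B_1$ for every norm.

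Since $n$ is even, $f=(-1)^{n/2}(\mathcal HF)^{(n+1)}$, where $\mathcal H$ is the Hilbert transform. For $|t|<1$, Lemma 4.1 gives
$$\mathcal HF(t)=\frac1\pi\int\frac{F(u)}{t-u}\,du=-\frac1\pi\sum_{j\ge0}t^j\int u^{n+k+1-j}G(|u|)\,du=-\frac2\pi\,t^{n+k+1}+\cdots,$$
where the dots stand for a convergent series of higher powers. Consequently,
$$f(t)=c\,t^k+O(|t|^{k+1})\quad\text{as }t\to0,\qquad c\ne0.\tag{11}$$
It follows that $\mu(x)=c\,h(x)+O(|x|^{k+1})$. The functions $\mu_\lambda/c$ of (8) are invisible on $\Omega$ for large $\lambda$, and they converge to $h$ uniformly on $\overline\Omega$ as $\lambda\to\infty$. ■

**Proof of Theorem 2.2.** If 3 holds, then $1\in I_N$, and $N$ is local by part 1 of Theorem 2.4. Clearly 1 implies 2.

Assume that 3 fails. By Lemma 5.1, every element of $I_N$ has zero constant term, so it annihilates $h=1$. Part 2 or part 3 of Theorem 2.4 provides a function $\mu$ that is invisible and positive on $B_1$. The densities (3) then violate 2.

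Finally, Lemma 5.1 shows that $n$ is odd and $p$ is unique. Formula (2) follows from (9) and Euler's identity $(n+1)p=\sum_j\xi_j\,\partial p/\partial\xi_j$. ■

**Example 5.2.** Intermediate behaviour occurs in odd dimensions. Let $N(x)=|x|+|x_1|$, and let $p_E$ be the multiple of $|\xi|^{n+1}$ for which $p_E(\partial)|x|=\delta$. Then $\partial_jp_E(\partial)N=\partial_j\delta$ for $j\ge2$.

Conversely, suppose that $p(\partial)N=q(\partial)\delta$ with $p,q$ homogeneous. Applying $\partial_2p_E(\partial)$ gives $p=p_Eq$. Hence $p(\partial)|x_1|=0$, so $q$ vanishes on the first axis. Thus $I_N$ is generated by $\xi_2,\dots,\xi_n$. On a ball, this rank determines $P$ up to a distribution depending only on $x_1$, and every polynomial in $x_1$ is the restriction of an invisible function.

A typical norm imposes no differential equation at all.

**Proposition 5.3.** *In the Baire space of norms over $\mathbb R^n$, with the uniform distance on $S^{n-1}$, the norms with $I_N\neq\{0\}$ form a meagre set.*

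**Proof of Proposition 5.3.** For $d\ge n+1$, let $\mathcal E_d$ be the set of norms such that $p(\partial)N=0$ away from the origin for some non-zero $p\in\mathcal P_d$. These sets cover the norms with $I_N\ne\{0\}$. They are closed, by compactness of the unit sphere of $\mathcal P_d$.

Choose finitely many pairwise non-parallel unit vectors $\theta_j$ such that no non-zero element of $\mathcal P_d$ vanishes at all of them. Let $N=N_0+\varepsilon\sum_j|(\cdot,\theta_j)|$, where $N_0$ is a smooth norm and $\varepsilon>0$. Near a point that lies on $\theta_j^\perp$ and on none of the other hyperplanes, $p(\partial)N$ is the sum of a smooth function and $2\varepsilon p(\theta_j)\delta^{(d-2)}((x,\theta_j))$. Hence $N\notin\mathcal E_d$. Since smooth norms are dense, $\mathcal E_d$ has empty interior. ■

## 6. Smooth, polyhedral and $\ell_s$ norms

We first compute a family of polyhedral examples. Let $x_{(0)}\le\dots\le x_{(n)}$ be the ordered values of $0,x_1,\dots,x_n$. For real numbers $c_0\le\dots\le c_n$ with sum zero, not all zero, set
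$$M_c(x)=\sum_{j=0}^nc_jx_{(j)},\qquad A(c)=\sum_{j=0}^n(-1)^j\binom nj c_j .$$
By the rearrangement inequality, $M_c$ is a maximum of linear forms. It is also a combination of the spacings $x_{(j)}-x_{(j-1)}$ with the positive coefficients $c_j+\dots+c_n$. Hence it is a gauge. It is a norm when $c_j=-c_{n-j}$ for all $j$.

**Lemma 6.1.** *In every dimension,*
$$\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n)M_c=-A(c)\,\delta.$$
*If $A(c)\neq0$, then $M_c$ is local. If $A(c)=0$, then its rank on the whole of $\mathbb R^n$ does not characterize probability measures.*

**Proof of Lemma 6.1.** On an orthant with $j$ negative coordinates, $x_{(j)}=0$. Therefore, almost everywhere on that orthant,
$$(\partial_1+\dots+\partial_n)M_c=\sum_{i\ne j}c_i=-c_j.$$
The operator $\partial_1\cdots\partial_n$ maps the indicator of the orthant to $(-1)^j\delta$. Summing over the orthants gives the identity.

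If $A(c)\ne0$, locality follows from (9). If $A(c)=0$, then $\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n)\varphi$ is non-zero and invisible on $\mathbb R^n$ for every non-zero real test function $\varphi$. ■

For instance, the tropical norm $x_{(n)}-x_{(0)}$ used in [14] has $A(c)=(-1)^n-1$. It is local in every odd dimension, and its rank fails to characterize probability measures in every even dimension.

**Proof of Theorem 2.5.** 1. The direct part is the plane wave formula for fundamental solutions [9]. The function $N_w$ is clearly a norm. For each unit vector $\theta$,
$$w(\partial)|(x,\theta)|=w(\theta)\,\Delta^{\frac{n+1}2}|(x,\theta)|.$$
Since $\int|(x,\theta)|\,d\theta$ is a positive multiple of $|x|$, formula (1) with $P=\delta$ gives $w(\partial)N_w=\kappa_n\delta$, where $\kappa_n\ne0$ depends only on $n$. Thus $N_w$ is local, and it is smooth by elliptic regularity. Injectivity follows from the uniqueness of $p$ in Theorem 2.2.

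Conversely, let $N$ be smooth with $p(\partial)N=\delta$. Then $m$ is smooth and $pm=\pm1$, so $p$ has no zero on the connected set $S^{n-1}$. Let $w=\pm p$ be positive there. For a suitable real $b$, we have $w(\partial)(N-bN_w)=0$. The Fourier transform of $N-bN_w$ is then supported at the origin, so $N-bN_w$ is a polynomial. Being even and homogeneous of degree one, it is zero. Hence $b>0$ and $N=N_{w/b}$.

2. Sufficiency follows from Theorem 2.2. For necessity, fix $x\ne0$ and let $v$ be a vertex of the smallest face of the unit ball containing $x/N(x)$. Near $x$, the norm is the maximum of the linear forms that equal $1$ on the facets containing this face. All these forms equal $1$ at $v$, so $\partial_vN=1$ near $x$.

Let $L(\xi)=\prod_v(v,\xi)$, the product being over all vertices. By the above, $L(\partial)N$ is supported at the origin. Hence $L(\partial)N=q(\partial)\delta$ for some polynomial $q$. If $p(\partial)N=\delta$, then applying $p(\partial)$ to this identity gives $L=pq$. By unique factorization, $p$ is a constant multiple of a product of $n+1$ factors $(v_j,\xi)$. Thus $\partial_{v_0}\cdots\partial_{v_n}N=c\,\delta$ with $c\ne0$.

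Suppose that $n$ of these vertices, say $v_1,\dots,v_n$, are orthogonal to a unit vector $e$. Test the identity against $\varphi(x)\psi((e,x)/\varepsilon)$, where $\varphi$ and $\psi$ are test functions equal to $1$ at the origin. We obtain
$$c=(-1)^n\int\partial_{v_0}N(x)\,(\partial_{v_1}\cdots\partial_{v_n}\varphi)(x)\,\psi\big((e,x)/\varepsilon\big)\,dx .$$
Since $\partial_{v_0}N$ is bounded, the integral tends to $0$ with $\varepsilon$, a contradiction.

If $P$ has a density, the continuous function $u=(R_P,v_0)$ satisfies $\partial_{v_1}\cdots\partial_{v_n}u=cf_P$ by (9). Mollifying this identity, integrating it over the parallelepiped and passing to the limit gives (4).

3. The case $s=2$ is (1). For the maximum norm of $\mathbb R^3$, let
$$v_1=(-1,1,1),\quad v_2=(1,-1,1),\quad v_3=(1,1,-1),\quad v_0=v_1+v_2+v_3=(1,1,1).$$
With $c=(-1,-1,1,1)$, we have $\|x_1v_1+x_2v_2+x_3v_3\|_\infty=M_c(x)$ and $A(c)=4$. Since $\det(v_1,v_2,v_3)=4$, Lemma 6.1 and a change of variables give
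$$\partial_{v_0}\partial_{v_1}\partial_{v_2}\partial_{v_3}\|\cdot\|_\infty=-16\,\delta .$$
This norm is therefore local, and expanding the product yields (5).

Conversely, let $N$ be a local $\ell_s$ norm, with $p(\partial)N=\delta$. By uniqueness, $p$ is invariant under permutations and sign changes of the coordinates. We distinguish four cases.

(A) *Let $s=1$.* By part 2, the unit ball must have $n+1$ pairwise non-parallel vertices. It has only $n$.

(B) *Let $s=\infty$.* By part 2 and invariance, $p$ is divisible by $(v,\xi)$ for every vertex $v$ of the cube. These give $2^{n-1}$ non-proportional factors. Hence $2^{n-1}\le n+1$, so $n=3$.

(C) *Let $s\ge4$ be an even integer.* Then $N$ is smooth, so $N=N_w$ by part 1. Since $1/w$ is bounded below by a positive constant on the sphere, $N-\varepsilon|\cdot|$ is convex for some $\varepsilon>0$. Its restriction to the line $(1,t,0,\dots,0)$ is $(1+t^s)^{1/s}-\varepsilon(1+t^2)^{1/2}$. This has second derivative $-\varepsilon$ at $t=0$, a contradiction.

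(D) *Let $s\in(1,\infty)$ not be an even integer.* Write $p=\sum_\alpha p_\alpha\xi^\alpha$. Only even exponents occur, so each monomial involves at most $(n+1)/2\le n-1$ variables. By symmetry, there is $\gamma$ with $p_\gamma\ne0$ and $\gamma_n=0$.

On the set where $x_n>0$ and $\sum_{i<n}|x_i|^s<x_n^s$, the binomial series gives
$$N(x)=\sum_{\kappa\in\mathbb N^{n-1}}b_\kappa\,x_n^{1-s|\kappa|}\prod_{i<n}|x_i|^{s\kappa_i},\qquad b_\kappa=\binom{1/s}{|\kappa|}\frac{|\kappa|!}{\kappa!}\ne0,$$
where $\mathbb N=\{0,1,\dots\}$. The convergence is absolute and locally uniform.

As $|u|^s$ is not a polynomial, for each $i<n$ there is a test function $\phi_i$ on $\mathbb R$ with $\langle\partial^{\gamma_i}|u|^s,\phi_i\rangle\neq0$. Let $\phi_n\ge0$ be a non-zero test function supported in $(1,2)$. For small $t_1,\dots,t_{n-1}>0$, test $p(\partial)N=\delta$ against $\phi_n(x_n)\prod_{i<n}t_i^{-1}\phi_i(x_i/t_i)$. This gives the absolutely convergent expansion
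$$0=\sum_{\alpha,\kappa}p_\alpha b_\kappa\,\big\langle\partial^{\alpha_n}u^{1-s|\kappa|},\phi_n\big\rangle\prod_{i<n}\big\langle\partial^{\alpha_i}|u|^{s\kappa_i},\phi_i\big\rangle\,t_i^{\,s\kappa_i-\alpha_i}.$$
The exponents of each $t_i$ form a locally finite set that is bounded below. Letting the variables tend to $0$ one at a time therefore shows that the total coefficient of each monomial in $t$ is zero.

Consider the monomial $\prod_{i<n}t_i^{s-\gamma_i}$. A contributing pair $(\alpha,\kappa)$ satisfies $s(\kappa_i-1)=\alpha_i-\gamma_i$ for $i<n$, and the right-hand side is an even integer. Since $s$ is not, $\kappa_i\ne0$. Hence $\alpha_i\ge\gamma_i$ for all $i<n$. As $|\alpha|=|\gamma|$ and $\gamma_n=0$, this forces $\alpha=\gamma$ and $\kappa=(1,\dots,1)$. The coefficient of this single term is non-zero, a contradiction. ■

## 7. Depth regions and probability content

Let $N$ be a norm and $N^*$ its dual norm. A spatial quantile of order $\alpha\in[0,1)$ in direction $u$, where $N^*(u)=1$, is a minimizer of $x\mapsto g_P(x)-\alpha(u,x)$. If $P$ has a density, these quantiles are the solutions of $R_P(x)=\alpha u$. The depth region of order $\beta$, which collects the quantiles of order at most $\beta$, is then
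$$\mathcal D_P^\beta=\{x:N^*(R_P(x))\le\beta\}.$$

For a local norm, two laws with densities that share their quantiles of order less than $\beta$ coincide over the open set $\{N^*(R_P)<\beta\}$. Corollary 2.6 says that this fails for every other norm.

**Proof of Corollary 2.6.** The proof of Theorem 2.2 gives laws $P_0,Q_0$ with smooth positive densities such that $R_{P_0}=R_{Q_0}$ and $f_{P_0}>f_{Q_0}$ on $B_1$. Let $W$ be a law with a smooth density supported in $\{N\le r\}$, and set
$$P=(1-\eta)W+\eta P_0,\qquad Q=(1-\eta)W+\eta Q_0,$$
with $\eta\in(0,1)$. We still have $R_P=R_Q$ and $f_P>f_Q$ on $B_1$.

By convexity of $g_P$, the identity $g_P(0)=0$ and the triangle inequality,
$$N^*(R_P(x))\,N(x)\ge(R_P(x),x)\ge g_P(x)\ge(1-\eta)\big(N(x)-2r\big)-\eta N(x).$$
The same bound holds for $Q$. Let $\ell=\min_{S^{n-1}}N$. Outside $B_1$, both $N^*(R_P)$ and $N^*(R_Q)$ are at least $1-2\eta-2r/\ell$, which exceeds $\beta$ when $\eta$ and $r$ are small. All quantiles of order at most $\beta$ therefore lie in $B_1$, where the two ranks agree. ■

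For $0<\alpha\le\beta$, the common region $\mathcal D^\alpha$ contains a neighbourhood of a median, so $P[\mathcal D^\alpha]>Q[\mathcal D^\alpha]$. In particular, for the Euclidean norm in even dimensions, the re-indexing of central regions by probability content in Section 7 of [13] cannot be computed from the central quantiles alone.

## 8. Localizability in even dimensions

The parity argument in Lemma 5.1 relies on the symmetry of $N$. We now drop this symmetry.

**Proof of Theorem 2.7.** 1. This gauge is $M_c$ with $c=(-1,\dots,-1,n)$. Since $A(c)=(-1)^n(n+1)\ne0$, Lemma 6.1 applies.

2. Let $N$ be a smooth gauge, so that $m$ is a smooth function. Its real part $b$ is even and its imaginary part is odd. The function $b$ is not identically zero. Otherwise, the norm $N(x)+N(-x)$ would have its Fourier transform supported at the origin and would be a polynomial.

Let $F$ be given by (10) with $k=0$, so that $\widehat F$ is real and even. Define
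$$\Psi(r\theta)=\pi^{-1}b(\theta)\overline{m(\theta)}\,r^2\widehat F(r),\qquad\mu(x)=\int\Psi(\xi)e^{i(x,\xi)}\,d\xi .$$
As before, $\mu$ is a Schwartz function with integral zero. It is real because $\Psi(-\xi)=\overline{\Psi(\xi)}$.

Since $b|m|^2$ is even, (7) gives
$$(N*\mu)(x)=\int_{S^{n-1}}b(\theta)|m(\theta)|^2F\big((x,\theta)\big)\,d\theta=0\qquad\text{for }x\in B_1.$$
On the other hand, by (11),
$$\mu(0)=f(0)\int_{S^{n-1}}b\,\overline m\,d\theta=f(0)\int_{S^{n-1}}b^2\,d\theta\neq0.$$
The densities (3) show that $N$ is not local. ■

The unit ball of the gauge in part 1 is a simplex, and this gauge underlies the tropical median of [3]. Up to an affine map, its rank is the vector of choice probabilities of a random utility model. The recovery of a density by differentiating these probabilities is classical [15].

This example and the Euclidean one have a common explanation.

**Proposition 8.1.** *Let $N$ be a gauge and let $C=\{(t,x):t\ge N(x)\}$. Suppose that the Laplace transform of the indicator of $C$ equals $1/\mathsf p(\tau,\xi)$ in the interior of the dual cone, where $\mathsf p$ is a polynomial. Then $\mathsf p(0,\partial)N=-\delta$, and $N$ is local.*

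**Proof of Proposition 8.1.** The polynomial $\mathsf p$ is homogeneous of degree $n+1$, and $\mathsf p(\partial_t,\partial_x)\mathbb I_C=\delta$ by injectivity of the Laplace transform. Write $\mathsf p=\sum_j\tau^j\mathsf p_j(\xi)$.

Let $\varphi$ be a test function over $\mathbb R^n$. Let $\psi$ be a test function over $\mathbb R$ that equals $1$ near $[0,\max_{\operatorname{supp}\varphi}N]$. Testing against $\psi(t)\varphi(x)$ gives
$$\varphi(0)=\sum_j(-1)^j\int\big(\mathsf p_j(-\partial)\varphi\big)(x)\int_{N(x)}^\infty\psi^{(j)}(t)\,dt\,dx .$$
On the support of $\varphi$, the inner integral equals $0$ for $j\ge2$, equals $-1$ for $j=1$, and equals a constant minus $N(x)$ for $j=0$. The constants contribute nothing, since $\mathsf p_0$ and $\mathsf p_1$ have no constant term. Hence $\varphi(0)=-\langle\mathsf p_0(\partial)N,\varphi\rangle$, and locality follows from (9). ■

For the simplex, $C$ is a linear image of an orthant, and $\mathsf p$ is a product of linear forms in every dimension. For the Euclidean norm, $C$ is the Lorentz cone, whose Laplace transform is a multiple of $(\tau^2-|\xi|^2)^{-(n+1)/2}$. Its reciprocal is a polynomial exactly when $n$ is odd, which is the parity condition of [13].

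The cone of non-negative Hermitian $r\times r$ matrices has Laplace transform proportional to $\det^{-r}$; see [5], Chapter VII, for this formula and the previous one. It follows that the largest eigenvalue is a local gauge on the $(r^2-1)$-dimensional space of traceless Hermitian matrices. For $r=2$, this is the Euclidean norm of $\mathbb R^3$. For $r=3$, it is a non-polyhedral local gauge in the even dimension $8$.

## Appendix A: Auxiliary proof for Section 4

**Proof of Lemma 4.1.** By Lemma 1 in Chapter VI, §3.2 of [18], there is a real continuous function $\psi$ on $[1,\infty)$ that decays faster than any power and satisfies
$$\int_1^\infty\psi(\lambda)\,d\lambda=1,\qquad\int_1^\infty\lambda^j\psi(\lambda)\,d\lambda=0\quad\text{for all integers }j\ge1.$$
Let $\phi\in\mathscr C_c^\infty((1,2))$ be real with integral $1$, and set
$$G(t)=\int_1^\infty\psi(\lambda)\,\phi(t/\lambda)\,\frac{d\lambda}\lambda .$$
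This function is smooth and vanishes for $t\le1$. Only $\lambda\in(t/2,t)$ contributes, so $G$ and all its derivatives decay faster than any power. By Fubini's theorem,
$$\int t^jG(t)\,dt=\int_1^\infty\lambda^j\psi(\lambda)\,d\lambda\int t^j\phi(t)\,dt,$$
which gives the required moments. ■

## References

[1] Chakraborty, B. (2001). On affine equivariant multivariate quantiles. *Ann. Inst. Statist. Math.* **53** 380–403.

[2] Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

[3] Comăneci, A. and Joswig, M. (2024). Tropical medians by transportation. *Math. Program.* **205** 813–839.

[4] Dipierro, S., Savin, O. and Valdinoci, E. (2017). All functions are locally $s$-harmonic up to a small error. *J. Eur. Math. Soc.* **19** 957–966.

[5] Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones.* Oxford University Press.

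[6] González-Sanz, A. and Konen, D. (2026). Spatial depth characterizes probability measures. arXiv:2607.04375.

[7] Gorin, E. A. and Koldobskii, A. L. (1987). On potentials of measures in Banach spaces. *Siberian Math. J.* **28**.

[8] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

[9] John, F. (1955). *Plane Waves and Spherical Means Applied to Partial Differential Equations.* Interscience.

[10] Kemperman, J. H. B. (1987). The median of a finite measure on a Banach space. In *Statistical Data Analysis Based on the $L_1$-Norm and Related Methods* (Y. Dodge, ed.) 217–230. North-Holland.

[11] Koldobsky, A. (2005). *Fourier Analysis in Convex Geometry.* Amer. Math. Soc.

[12] Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

[13] Konen, D. (2022). Recovering a probability measure from its multivariate spatial rank. Preprint.

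[14] Lin, B. and Yoshida, R. (2018). Tropical Fermat–Weber points. *SIAM J. Discrete Math.* **32** 1229–1245.

[15] McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications* (C. F. Manski and D. McFadden, eds.) 198–272. MIT Press.

[16] Natterer, F. (1986). *The Mathematics of Computerized Tomography.* Teubner and Wiley.

[17] Peetre, J. (1960). Rectification à l'article « Une caractérisation abstraite des opérateurs différentiels ». *Math. Scand.* **8** 116–120.

[18] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.
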